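# Global Convergence of Swarm Gradient Descent with Finitely Many Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swarm gradient descent is noisy gradient descent in which each particle receives less noise when other particles are near it. Its global convergence is established for finitely many particles, on a torus of any dimension, for every smooth convex risk functional on probability measures. The class includes nonconvex empirical risk minimization and the training of two-layer networks with bounded weights. The result covers discrete time, stochastic gradients and arbitrary initial positions, and has two consequences: i) in each fixed dimension, the expected excess risk falls below $\varepsilon$ and stays there, with numbers of particles and iterations polynomial in $1/\varepsilon$, whereas the general time bounds for mean-field Langevin dynamics are exponential in $1/\varepsilon$; and ii) under polynomial cooling and swarm growth, the risk converges almost surely to its global minimum.

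## I. Introduction

Many learning problems consist of minimizing a convex functional of a probability measure. The training loss of a two-layer network, for example, is convex in the distribution of its neurons [1]. In practice the measure is represented by finitely many particles, which are moved by gradient descent. The problem is not convex in the positions of the particles, and noise is added so that they can leave local minima.

Giving every particle the same noise level $\lambda$ leads to mean-field Langevin dynamics, which minimizes the risk with entropy regularization. Its convergence is well understood, both for infinitely many particles [2], [3] and for finitely many [4]–[6]. The rate is governed by a log-Sobolev constant, which in the presence of energy barriers is exponentially small in $1/\lambda$ [7]. An excess risk $\varepsilon$ calls for $\lambda\lesssim\varepsilon$, so the general time bounds are exponential in $1/\varepsilon$. Under annealing, the rate obtained in [3] is $O(\log\log t/\log t)$.

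Bolte, Miclo and Villeneuve [8] proposed replacing the entropy by a power-like $f$-divergence. The noise then depends on the local density of particles, and the result is called *swarm gradient dynamics*. They proved global convergence for the limiting partial differential equation, with a linear functional on the circle. The interacting particle algorithm is only sketched [8, Sec. 4.2]. Later work treats the limiting dynamics on finite sets, with particles studied numerically [9], and adds a control to the nonlinear process [10]. Classical particle approximations of density-dependent diffusions require smooth initial data and a fixed time horizon [11]. Whether a finite swarm finds the global optimum appears to have remained open, even on the circle.

This work answers the question affirmatively on the torus of any dimension, for a range of power divergences. Firstly, the guarantee applies to the algorithm as it is run, with a kernel density estimate, a positive step size and stochastic gradients. Secondly, it is uniform in time and holds from every initial configuration, including one in which all particles occupy the same poor local minimum. Thirdly, it covers nonlinear convex functionals at a cost polynomial in $1/\varepsilon$. Polynomial rates are known for methods that reweight particles [12] or adapt the noise to values of the objective [13]. The algorithm studied here keeps equal weights and uses only gradients.

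The proof does not compare the particles with the limiting equation, and it does not use the functional inequality conjectured in [8]. It shows that the particle system itself satisfies an approximate evolution variational inequality. For gradient flows, such inequalities follow from displacement convexity [14], [15], and they were applied to the Langevin algorithm in [16]. The difficulty here is that the noise depends on a density estimate about which no regularity is known. This is resolved using the positive definiteness of the kernel. The Lyapunov function is a Wasserstein Moreau envelope [17], used in the way that Euclidean envelopes are used in [18].

## II. Risk Minimization Problem

Let $\mathcal M=\mathbb R^d/\mathbb Z^d$ be the set of models, $Q$ the uniform probability measure on $\mathcal M$, and $\triangle(\mathcal M)$ the set of Borel probability measures on $\mathcal M$. Functions on $\mathcal M$ are identified with periodic functions on $\mathbb R^d$. A *density* is a probability density with respect to $Q$, and is identified with the measure it defines. The Wasserstein distances are denoted by $W_1$ and $W_2$.

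The problem is to approach

$$
\mathsf R^\star\triangleq\min_{P\in\triangle(\mathcal M)}\mathsf R(P),
$$

where the risk functional $\mathsf R$ satisfies the following counterpart of the assumptions in [3].

**Assumption 1.** The functional $\mathsf R:\triangle(\mathcal M)\to\mathbb R$ is convex. For each $P$ there is a function $V_P\in C^1(\mathcal M)$ such that, for all $P'$,

$$
\frac{\mathrm d}{\mathrm dt}\Big|_{t=0^+}\mathsf R\big(P+t(P'-P)\big)=\int V_P\,\mathrm d(P'-P).
$$

For some $\Lambda>0$, these functions satisfy $|\nabla V_P|\le\Lambda$ and

$$
|\nabla V_P(\theta)-\nabla V_{P'}(\theta')|\le\Lambda\big(\operatorname{dist}(\theta,\theta')+W_2(P,P')\big).
$$

Convexity gives

$$
\int V_P\,\mathrm d(P'-P)\le\mathsf R(P')-\mathsf R(P).\tag{1}
$$

Hence $\mathsf R$ is $\Lambda$-Lipschitz for $W_1$, and its minimum is attained. No convexity in $\theta$ is assumed.

## III. The Swarm Gradient Algorithm

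### A. Preliminaries

Fix a real number $q\ge d+1$, and set

$$
m\triangleq1-\frac1q\in\Big[\frac12,1\Big),\qquad s\triangleq q+\frac{d+1}{2}.
$$

**Definition 1 (Regularized risk).** Let $p$ be the Radon–Nikodym derivative of the absolutely continuous part of $P$ with respect to $Q$. For $\lambda>0$, define

$$
\mathsf D(P)\triangleq q\Big(1-\int p^m\,\mathrm dQ\Big),\qquad \mathsf F(P)\triangleq\mathsf R(P)+\lambda\mathsf D(P).
$$

The functional $\mathsf D$ is the $f$-divergence with respect to $Q$ generated by $f(x)=q(1-x^m)$. It takes values in $[0,q]$, and it is convex and weakly lower semicontinuous [19, Thm. 2.34].

**Definition 2 (Admissible kernel).** A kernel $K$ on $\mathbb R^d$ is admissible if:

- $K=\kappa*\kappa$, where $\kappa$ is a bounded even probability density with finite second moment; and
- $K$ is Lipschitz, and $K(x)+|\nabla K(x)|=O\big((1+|x|)^{-d-1}\big)$.

The periodizations of $\delta^{-d}K(\cdot/\delta)$ and $\delta^{-d}\kappa(\cdot/\delta)$ are denoted by $K_\delta$ and $\kappa_\delta$.

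The Gaussian kernel and the product triangular kernel are both admissible.

Write $\mathsf T\triangleq\frac12W_2^2$ and $\psi^c(\theta)\triangleq\min_{\theta'}\{\frac12\operatorname{dist}(\theta,\theta')^2-\psi(\theta')\}$. Two standard results on optimal transport are used.

*Duality* [20, Thm. 5.10]. For all $P$ and $P'$,

$$
\mathsf T(P,P')=\max_{\psi\in C(\mathcal M)}\Big\{\int\psi\,\mathrm dP'+\int\psi^c\,\mathrm dP\Big\}.\tag{2}
$$

A $\sqrt d$-Lipschitz maximizer exists. In particular, $\mathsf T$ is $\sqrt d$-Lipschitz for $W_1$ in each argument.

*Optimal maps* [21, Thms. 3.2 and 4.2]. Let $p>0$ and $\nu$ be densities. There is a $\sqrt d$-Lipschitz function $\phi$, called the *potential from $p$ to $\nu$*, such that $\frac12|\theta|^2-\phi(\theta)$ is convex, the map $\theta\mapsto\theta-\nabla\phi(\theta)$ transports $p$ to $\nu$, and

$$
\mathsf T(p,\nu)=\int\phi\,p\,\mathrm dQ+\int\phi^c\nu\,\mathrm dQ=\frac12\int|\nabla\phi|^2p\,\mathrm dQ .
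$$

The almost-everywhere Hessian $H=I-\nabla^2\phi$ is positive semidefinite and satisfies

$$
p(\theta)=\nu\big(\theta-\nabla\phi(\theta)\big)\det H(\theta)\quad\text{a.e.},\qquad \Delta\phi\le d-\operatorname{tr}H.\tag{3}
$$

The inequality holds in the sense of distributions, because the singular part of the Hessian of a convex function is nonnegative.

### B. Problem Formulation

The algorithm has four parameters: a regularization factor $\lambda$, a bandwidth $\delta$, a step size $\eta$ and a number of particles $N$. Given positions $\theta_k^1,\dots,\theta_k^N$ and an admissible kernel, let

$$
P_k\triangleq\frac1N\sum_{i=1}^N\mathrm{Dirac}(\theta_k^i),\qquad \rho_k\triangleq K_\delta*P_k .
$$

The positions are updated, modulo $\mathbb Z^d$, by

$$
\theta_{k+1}^i=\theta_k^i-\eta\,g_k^i+\sqrt{2\eta\lambda\,\rho_k(\theta_k^i)^{-1/q}}\;Z_k^i.\tag{4}
$$

The gradient estimates satisfy $|g_k^i|\le\Lambda$ and $\mathbb E_k[g_k^i]=\nabla V_{P_k}(\theta_k^i)$, where $\mathbb E_k$ denotes expectation given the past. They may be correlated across particles, as happens with a shared minibatch. The $Z_k^i$ are standard Gaussian vectors, independent of each other, of the past and of the current gradient estimates. The update is well defined because $\rho_k(\theta_k^i)\ge K_\delta(0)/N>0$.

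Formally, (4) discretizes $\partial_t\rho=\operatorname{div}(\rho\nabla V_\rho)+\lambda\Delta\rho^m$. For linear $\mathsf R$, this is the swarm gradient dynamics of [8] with a power penalty, up to a change of time scale.

### C. Convergence of the Algorithm

Throughout, $c$, $C$ and $\lambda_0$ are positive constants that depend only on $d$, $q$, $\Lambda$ and the kernel. The values of $c$ and $C$ may change from line to line.

**Theorem 1.** *Let Assumption 1 hold. There exists $\lambda_0\in(0,1)$ such that, if*

$$
\lambda\le\lambda_0,\qquad \delta\le\lambda^{3(s+1)},\qquad \max\{\eta,1/N\}\le\delta^{4d+8},\tag{5}
$$

*then for all initial positions and all $k\ge0$,*

$$
\mathbb E\,\mathsf R(P_k)-\mathsf R^\star\le C\lambda+C\exp(-c\lambda^s\eta k).\tag{6}
$$

*Proof:* See Section V. ∎

The rate $\lambda^s$ takes the place of the exponentially small log-Sobolev constant in the Langevin bounds. The heights of the barriers in the landscape affect the constants, but not the exponent $s$. Choosing $q=d+1$ and $\lambda$ proportional to $\varepsilon$ gives the following.

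**Corollary 1.** *For every $\varepsilon\in(0,\frac12]$, the parameters can be chosen with $N=1/\eta=O\big(\varepsilon^{-6(d+2)(3d+5)}\big)$ so that $\mathbb E\,\mathsf R(P_k)-\mathsf R^\star\le\varepsilon$ whenever*

$$
\eta k\ge C\varepsilon^{-3(d+1)/2}\log(1/\varepsilon).
$$

Condition (5) imposes no relation between $\eta$ and $N$, so continuous time is also covered.

**Corollary 2.** *Let $\lambda$, $\delta$ and $N$ satisfy (5), and let $P_t$ be the empirical measure of the solution to*

$$
\mathrm d\theta_t^i=-\nabla V_{P_t}(\theta_t^i)\,\mathrm dt+\sqrt{2\lambda\,(K_\delta*P_t)(\theta_t^i)^{-1/q}}\;\mathrm dB_t^i,\qquad i=1,\dots,N,
$$

*driven by independent Brownian motions. Then (6) holds for $P_t$, with $t$ in place of $\eta k$.*

*Proof:* For fixed $N$ and $\delta$, the coefficients are bounded and Lipschitz in the positions. The Euler scheme, which is (4) with exact gradients, therefore converges in mean square as $\eta\to0$. Since $\mathsf R$ is Lipschitz, (6) passes to the limit. ∎

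The term $C\lambda$ is removed by annealing. The annealed algorithm runs in rounds $j=1,2,\dots$, with

$$
\lambda_j=\lambda_0\,j^{-2/(4s+3)},\qquad\delta_j=\lambda_j^{3(s+1)},\qquad\eta_j=1/N_j,
$$

where $N_j$ is the least power of two that is at least $\delta_j^{-(4d+8)}$. Round $j$ consists of $\lceil\lambda_j^{s+1}/\eta_j\rceil$ iterations of (4). When $N_j$ increases, every particle is replaced by the same number of copies, which leaves the empirical measure unchanged.

**Theorem 2.** *Let Assumption 1 hold, and let $P^{(j)}$ be the empirical measure at the start of round $j$. For all initial positions,*

$$
\mathbb E\,\mathsf R(P^{(j)})-\mathsf R^\star\le Cj^{-2/(4s+3)},
$$

*and $\mathsf R(P^{(j)})\to\mathsf R^\star$ almost surely.*

*Proof:* See Section V. ∎

The total cost of the first $j$ rounds is polynomial in $j$.

### D. Examples

*1) Nonconvex empirical risk minimization:* Let $\mathsf L_{\boldsymbol z}\in C^2(\mathcal M)$ be the empirical risk on a dataset $\boldsymbol z$, and let $\mathsf R(P)=\int\mathsf L_{\boldsymbol z}\,\mathrm dP$. Then $V_P=\mathsf L_{\boldsymbol z}$ and $\mathsf R^\star=\min\mathsf L_{\boldsymbol z}$. This is the problem considered in [8]. By Theorem 2, almost surely every weak limit point of $(P^{(j)})$ is supported on the global minimizers of $\mathsf L_{\boldsymbol z}$.

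*2) Two-layer networks:* Let $h(\theta,x)$ be the output of a neuron, twice continuously differentiable in $\theta$. Weights in a box $[-B,B]^d$ are covered by writing them coordinatewise as $B\sin(2\pi\theta)$. For a loss $\ell$ that is convex and twice continuously differentiable in its first argument, let

$$
\mathsf R(P)=\frac1n\sum_{l=1}^n\ell\big(h_P(x_l),y_l\big),\qquad h_P(x)=\int h(\theta,x)\,\mathrm dP(\theta).
$$

Assumption 1 holds with $V_P(\theta)=\frac1n\sum_l\partial_1\ell(h_P(x_l),y_l)\,h(\theta,x_l)$. Iteration (4) is noisy stochastic gradient descent on a network of width $N$, and one data point per iteration suffices. The benchmark $\mathsf R^\star$ is the infimum of the training loss over all widths.

## IV. Analysis of the Particle System

In this section and the next, (5) is in force and $\lambda_0$ is sufficiently small. Set

$$
\xi\triangleq\lambda^{s+1},\qquad r\triangleq\delta^2,\qquad J\triangleq\lceil\xi/\eta\rceil,\qquad\tau\triangleq J\eta .
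$$

Then $\delta\le\xi^3$, $\max\{\eta,1/N\}\le r^{2d+4}$ and $\xi\le\tau\le2\xi$. This section studies one block of $J$ iterations, started from arbitrary deterministic positions.

The first lemma controls the density estimate for every configuration of particles. Its first inequality is a form of the bound of spread by magnitude for positive definite kernels [22]. The second follows by localizing that bound.

**Lemma 1.** *Let $P$ be an empirical measure, let $\rho=K_\delta*P$, and let*

$$
\rho^+(\theta)\triangleq\xi^2+\max_{\operatorname{dist}(\theta,\theta')\le r}\rho(\theta').
$$

*Then $\int\rho^{-1}\,\mathrm dP\le1$. Moreover, there is a density $\sigma$ with $W_2(P,\sigma)\le C\xi$ such that*

$$
(q-1)\int\rho^{-1/q}\,\mathrm dP+\int(\rho^+)^m\,\mathrm dQ\le q\int\sigma^m\,\mathrm dQ+C\xi.\tag{7}
$$

*Proof:* For a Borel set $\mathcal A$, let $\gamma$ be the finite measure $\mathbf 1_{\mathcal A}\,\rho^{-1}P$, with total mass $|\gamma|$. The kernel $K_\delta=\kappa_\delta*\kappa_\delta$ is even and nonnegative. The inequality $2ab\le a^2+b^2$ therefore gives

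$$
\begin{aligned}
\int(\kappa_\delta*\gamma)^2\,\mathrm dQ
&=\iint_{\mathcal A\times\mathcal A}\frac{K_\delta(\theta-\theta')}{\rho(\theta)\rho(\theta')}\,\mathrm dP(\theta')\,\mathrm dP(\theta)\\
&\le\iint_{\mathcal A\times\mathcal A}\frac{K_\delta(\theta-\theta')}{\rho(\theta)^2}\,\mathrm dP(\theta')\,\mathrm dP(\theta)\le|\gamma|.
\end{aligned}\tag{8}
$$

The left side is at least $|\gamma|^2$. Taking $\mathcal A=\mathcal M$ proves the first claim.

Next, partition $\mathcal M$ into cubes of side $1/\lceil1/\xi\rceil\in[\xi/2,\xi]$. Let $\mathcal A$ be one of them, and let $\mathcal A'$ be its enlargement by $\xi^2$ on every side. Then $Q(\mathcal A')\le(1+4\xi)^dQ(\mathcal A)$. Since $\delta\le\xi^3$, Chebyshev's inequality shows that $\kappa_\delta*\gamma$ has mass at least $(1-C\xi^2)|\gamma|$ in $\mathcal A'$. By the Cauchy–Schwarz inequality and (8),

$$
(1-C\xi^2)^2|\gamma|^2\le Q(\mathcal A')\,|\gamma|,
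$$

so that $|\gamma|\le(1+C\xi)Q(\mathcal A)$.

Let $\bar\rho$ be the histogram equal to $P(\mathcal A)/Q(\mathcal A)$ on each cube. Hölder's inequality gives

$$
\int_{\mathcal A}\rho^{-1/q}\,\mathrm dP\le|\gamma|^{1/q}P(\mathcal A)^m\le(1+C\xi)\int_{\mathcal A}\bar\rho^{\,m}\,\mathrm dQ .
$$

Summing over the cubes and using $\int\bar\rho^{\,m}\,\mathrm dQ\le1$ yields

$$
\int\rho^{-1/q}\,\mathrm dP\le\int\bar\rho^{\,m}\,\mathrm dQ+C\xi.\tag{9}
$$

The decay of $\nabla K$ implies

$$
\int(\rho^+-\rho)\,\mathrm dQ\le\xi^2+\int_{\mathbb R^d}\sup_{|v|\le r/\delta}|K(x+v)-K(x)|\,\mathrm dx\le\xi^2+C\delta\le C\xi^2 .
$$

The function $x\mapsto x^m$ is subadditive and concave, and $m\ge\frac12$. Hence

$$
\int(\rho^+)^m\,\mathrm dQ\le\int\rho^m\,\mathrm dQ+(C\xi^2)^m\le\int\rho^m\,\mathrm dQ+C\xi.\tag{10}
$$

Take $\sigma=m\bar\rho+(1-m)\rho$. Then (7) follows from (9), (10) and concavity. Finally, $W_2(P,\bar\rho)\le\sqrt d\,\xi$ and $W_2(P,\rho)\le C\delta$, and $W_2^2(P,\cdot)$ is convex. ∎

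Let $\rho_k^+$ and $\sigma_k$ be the functions that Lemma 1 associates with $P_k$. Let $a_k=\lambda\rho_k^{-1/q}$ be the noise level in (4). Although $a_k$ can be very large at an isolated particle, Lemma 1 and $q\ge2$ imply

$$
\int a_k\,\mathrm dP_k\le1,\qquad\int a_k^2\,\mathrm dP_k\le1.\tag{11}
$$

The second lemma bounds the effect of diffusion on the transport cost. It adapts the determinant–trace argument of [14] and [23] to a noise level that need not be a function of the density being transported.

**Lemma 2.** *Let $\phi$ be the potential from a density $p>0$ to a density $\nu$. Let $\Pi\ge0$ be smooth, $w>0$ continuous and $e\ge0$ constant, with $p\le\Pi w^{1/q}+e$. Then*

$$
\int\phi\,\Delta\Pi\,\mathrm dQ\le(q-1)\int\Pi\,\mathrm dQ+\int w^m\,\mathrm dQ-q\int\nu^m\,\mathrm dQ+qe^m .
$$

*Proof:* By (3) and the transport property,

$$
\int\nu^m\,\mathrm dQ=\int p^m(\det H)^{1/q}\,\mathrm dQ,\qquad\int\det H\,\mathrm dQ=Q(\nu>0)\le1 .
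$$

Subadditivity and Jensen's inequality then give

$$
\int\nu^m\,\mathrm dQ\le\int(\Pi w^{1/q})^m(\det H)^{1/q}\,\mathrm dQ+e^m.\tag{12}
$$

Let $t_1,\dots,t_d\ge0$ be the eigenvalues of $H$. Apply the weighted arithmetic–geometric mean inequality with weight $1/q$ on each of $\Pi t_1,\dots,\Pi t_d,w^m$, and weight $(q-1-d)/q\ge0$ on $\Pi$. This gives

$$
q(\Pi w^{1/q})^m(\det H)^{1/q}\le\Pi\operatorname{tr}H+w^m+(q-1-d)\Pi.\tag{13}
$$

By (3), $\int\phi\,\Delta\Pi\,\mathrm dQ\le\int\Pi\,(d-\operatorname{tr}H)\,\mathrm dQ$. Substituting (13) and then (12) proves the claim. ∎

To apply Lemma 2, the empirical measure is smoothed at the scale $r$, which is much finer than the bandwidth. This smoothing is used only in the analysis. Fix a smooth probability density supported in the unit ball of $\mathbb R^d$, and let $G$ be its rescaling to radius $r$. Define

$$
\mu_k\triangleq G*P_k,\qquad\Pi_k\triangleq G*(\rho_k^{-1/q}P_k),\qquad b_k\triangleq G*(\nabla V_{P_k}\,P_k).
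$$

With $k(t)=\lfloor t/\eta\rfloor$, define also

$$
\tilde\mu_t\triangleq\mu_0+\int_0^t\big(\lambda\Delta\Pi_{k(u)}+\operatorname{div}b_{k(u)}\big)\,\mathrm du,\qquad
\Xi\triangleq r+\sup_{0\le t\le\tau}\|\tilde\mu_t-\mu_{k(t)}\|_\infty .
$$

The random variable $\Xi$ collects the errors due to sampling, stochastic gradients and time discretization.

**Lemma 3.** *It holds that $\mathbb E\,\Xi\le Cr$.*

*Proof:* Fix $\omega\in2\pi\mathbb Z^d\setminus\{0\}$, let $e_\omega(\theta)=\exp(-\mathrm i\langle\omega,\theta\rangle)$, and set

$$
S_k=\int e_\omega\,\mathrm dP_k,\qquad A_k=\int\big(\mathrm i\langle\omega,\nabla V_{P_k}\rangle-a_k|\omega|^2\big)e_\omega\,\mathrm dP_k .
$$

The Fourier coefficients of $\mu_k$ and of $\lambda\Delta\Pi_k+\operatorname{div}b_k$ at $\omega$ are $\hat G(\omega)S_k$ and $\hat G(\omega)A_k$, respectively.

Given the past and the current gradient estimates, the updated particles are independent. By (11), the conditional variance of $S_{k+1}$ is at most $2\eta|\omega|^2/N$. Its conditional mean is

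$$
\frac1N\sum_{i=1}^Ne_\omega(\theta_k^i)\exp\big(\mathrm i\eta\langle\omega,g_k^i\rangle-\eta a_k(\theta_k^i)|\omega|^2\big).
$$

This mean changes by at most $\eta\Lambda|\omega|$ when all $g_k^i$ are replaced by zero. Therefore, given the past alone,

$$
\operatorname{Var}_k(S_{k+1})\le C\eta|\omega|^2(\eta+1/N).
$$

Moreover, $|e^x-1-x|\le|x|^2/2$ when $\operatorname{Re}x\le0$. Unbiasedness and (11) then give

$$
|\mathbb E_kS_{k+1}-S_k-\eta A_k|\le C\eta^2|\omega|^4,\qquad|A_k|\le C|\omega|^2 .
$$

Since $J\eta\le2$, Doob's inequality yields

$$
\mathbb E\sup_{t\le\tau}\Big|S_{k(t)}-S_0-\int_0^tA_{k(u)}\,\mathrm du\Big|\le C\big(|\omega|\sqrt{\eta+1/N}+\eta|\omega|^4\big).
$$

The zero frequency contributes nothing, as $\tilde\mu_t$ and $\mu_k$ both integrate to one. Summing over $\omega$ with $|\hat G(\omega)|\le C(1+r|\omega|)^{-d-5}$ gives

$$
\mathbb E\,\Xi\le r+C\big(r^{-d-1}\sqrt{\eta+1/N}+\eta r^{-d-4}\big)\le Cr.\qquad∎
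$$

The next lemma is the approximate evolution variational inequality. It holds along each realization of the algorithm.

**Lemma 4.** *For every density $\nu$,*

$$
\mathsf T(P_J,\nu)-\mathsf T(P_0,\nu)\le\eta\sum_{k=0}^{J-1}\Big(\mathsf F(\nu)-\mathsf F(\sigma_k)+\Lambda\mathsf T(P_k,\nu)\Big)+C(\xi^2+\Xi).
$$

*Proof:* Fix a realization, and let $p_t=(\tilde\mu_t+\Xi)/(1+\Xi)$ for $t\in[0,\tau]$. This is a positive density. With $k=k(t)$, it satisfies

$$
p_t\le\mu_k+2\Xi,\qquad\|p_t-\mu_k\|_{L^1}\le3\Xi,\qquad W_1(p_t,P_k)\le C\Xi.\tag{14}
$$

The function $\chi(t)=\mathsf T(p_t,\nu)$ is Lipschitz. Let $\phi$ be the potential from $p_t$ to $\nu$. By duality,

$$
\chi(t')\ge\chi(t)+\int\phi\,(p_{t'}-p_t)\,\mathrm dQ\qquad\text{for all }t'\in[0,\tau].
$$

Consequently, for almost every $t$,

$$
(1+\Xi)\chi'(t)=\lambda\int\phi\,\Delta\Pi_k\,\mathrm dQ-\int\langle\nabla\phi,b_k\rangle\,\mathrm dQ.\tag{15}
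$$

Consider the first term. If $G(\theta-\theta_k^i)>0$, then $\rho_k(\theta_k^i)\le\rho_k^+(\theta)$. Thus $\mu_k\le\Pi_k(\rho_k^+)^{1/q}$, and by (14), Lemma 2 applies with $w=\rho_k^+$ and $e=2\Xi$. Since $\int\Pi_k\,\mathrm dQ=\int\rho_k^{-1/q}\,\mathrm dP_k$, inequality (7) gives

$$
\lambda\int\phi\,\Delta\Pi_k\,\mathrm dQ\le\lambda\mathsf D(\nu)-\lambda\mathsf D(\sigma_k)+C(\xi+\Xi^m).\tag{16}
$$

For the second term, write $V=V_{P_k}$. As $|b_k-\mu_k\nabla V|\le\Lambda r\mu_k$, it follows from (14) that $\|b_k-p_t\nabla V\|_{L^1}\le C\Xi$. The smoothness of $V$ gives

$$
-\langle\nabla\phi(\theta),\nabla V(\theta)\rangle\le V\big(\theta-\nabla\phi(\theta)\big)-V(\theta)+\tfrac\Lambda2|\nabla\phi(\theta)|^2 .
$$

Integrating against $p_t$ yields

$$
\begin{aligned}
-\int\langle\nabla\phi,b_k\rangle\,\mathrm dQ
&\le\int V\,(\nu-p_t)\,\mathrm dQ+\Lambda\mathsf T(p_t,\nu)+C\Xi\\
&\le\mathsf R(\nu)-\mathsf R(\sigma_k)+\Lambda\mathsf T(P_k,\nu)+C(\xi+\Xi),
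\end{aligned}\tag{17}
$$

where the last step uses (14), (1) and $|\mathsf R(P_k)-\mathsf R(\sigma_k)|\le C\xi$.

Insert (16) and (17) into (15) and integrate over $[0,\tau]$. Since $\chi$ is bounded by a constant, dropping the factor $1+\Xi$ costs at most $C\Xi$. By (14), so does replacing $p_0$ and $p_\tau$ by $P_0$ and $P_J$. Finally, $\tau\le2\xi$ and $\Xi^m\le\sqrt\Xi+\Xi$ imply $\tau(\xi+\Xi^m+\Xi)\le C(\xi^2+\Xi)$. ∎

## V. Global Convergence via the Envelope of the Regularized Risk

The divergence $\mathsf D$ equals $q$ at every empirical measure, so $\mathsf F$ does not register the spreading of the swarm. This section instead uses the Moreau envelope

$$
\Phi_\lambda(P)\triangleq\min_{\nu\in\triangle(\mathcal M)}\big\{\mathsf F(\nu)+2\Lambda\mathsf T(P,\nu)\big\}-\mathsf R^\star.\tag{18}
$$

The minimum is attained by lower semicontinuity. The envelope is Lipschitz for $W_1$, nondecreasing in $\lambda$, and satisfies $0\le\Phi_\lambda\le C$. It also controls the excess risk.

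**Lemma 5.** *For all $P\in\triangle(\mathcal M)$, $\;\mathsf R(P)-\mathsf R^\star\le3\Phi_\lambda(P)$.*

*Proof:* Let $\nu$ attain (18). Choose $\Theta\sim\nu$ and a random vector $v$ such that $\Theta+v\sim P$ and $\mathbb E|v|^2=2\mathsf T(P,\nu)$. Let $P^\pm$ be the law of $\Theta\pm v$. By (1) at $P^\pm$ and Assumption 1,

$$
\begin{aligned}
\mathsf R(P^\pm)&\le\mathsf R(\nu)+\mathbb E\big[V_{P^\pm}(\Theta\pm v)-V_{P^\pm}(\Theta)\big]\\
&\le\mathsf R(\nu)\pm\mathbb E\langle\nabla V_\nu(\Theta),v\rangle+3\Lambda\mathsf T(P,\nu).
\end{aligned}
$$

Adding the two inequalities and using $\mathsf R(P^-)\ge\mathsf R^\star$ gives

$$
\mathsf R(P)-\mathsf R^\star\le2\big(\mathsf R(\nu)-\mathsf R^\star\big)+6\Lambda\mathsf T(P,\nu)\le3\Phi_\lambda(P).\qquad∎
$$

The polynomial rate comes from the next lemma. Whatever $P$ is, the minimizer in (18) has density at least $c\lambda^q$ everywhere, including on the barriers between local minima.

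**Lemma 6.** *For every $P\in\triangle(\mathcal M)$, the minimum in (18) is attained at a density $\nu$ such that*

$$
\mathsf T(P,\nu)\ge c\lambda^s\big(\Phi_\lambda(P)-C\lambda\big).
$$

*Proof:* Let $\Psi$ be the compact convex set of $\sqrt d$-Lipschitz functions on $\mathcal M$ that vanish at the origin. On $\triangle(\mathcal M)\times\Psi$, consider

$$
\mathcal L(\nu,\psi)=\mathsf F(\nu)+2\Lambda\Big(\int\psi\,\mathrm d\nu+\int\psi^c\,\mathrm dP\Big).
$$

This function is convex and weakly lower semicontinuous in $\nu$, and concave and continuous in $\psi$. Both sets are compact and convex, so by the minimax theorem [24] there is a saddle point $(\nu,\psi)$. By (2), $\nu$ attains (18) and $\psi$ attains the maximum defining $\mathsf T(P,\nu)$.

Let $\Omega=\max\psi-\min\psi$, and let $P^\star$ minimize $\mathsf R$. Since $\psi^c\le-\psi$,

$$
\Phi_\lambda(P)\le\mathcal L(P^\star,\psi)-\mathsf R^\star\le q\lambda+2\Lambda\Omega.\tag{19}
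$$

The next step is to identify $\nu$. Let $L=V_\nu+2\Lambda\psi$, shifted by a constant so that $\min L=0$. This function is $C$-Lipschitz. Compare $\nu$ with $\nu+t(\nu'-\nu)$ in $\mathcal L(\cdot,\psi)$, use the convexity of $\mathsf D$, and let $t\downarrow0$. It follows that $\nu$ minimizes

$$
\nu'\mapsto\int L\,\mathrm d\nu'+\lambda\mathsf D(\nu').
$$

This is a linear risk with $f$-divergence regularization. By [25, Thm. 1], its minimizer among densities is $\dot f^{-1}(-(\beta+L)/\lambda)$, provided that some $\beta$ makes this function positive with integral one. Here the formula reads

$$
\nu(\theta)=\Big(\frac{(q-1)\lambda}{\beta+L(\theta)}\Big)^q.\tag{20}
$$

The integral of the right side is continuous in $\beta>0$, and is at most one at $\beta=(q-1)\lambda$. It diverges as $\beta\downarrow0$, because $L$ is Lipschitz, $L$ vanishes somewhere, and $q>d$. Hence a normalizing $\beta\in(0,(q-1)\lambda]$ exists.

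For each $\theta$, the value in (20) uniquely minimizes $x\mapsto(\beta+L(\theta))x-q\lambda x^m$ on $[0,\infty)$. Singular mass contributes at least $\beta>0$ per unit to $\int(\beta+L)\,\mathrm d\nu'$ and nothing to the integral in $\mathsf D$. Thus (20) is the unique minimizer among all probability measures. As $\beta+L\le C$,

$$
\nu\ge c\lambda^q\quad\text{on }\mathcal M.\tag{21}
$$

It remains to bound $\Omega$ by the transport cost. The inequality $\psi(\theta)+\psi^c(\theta')\le\frac12\operatorname{dist}(\theta,\theta')^2$ holds everywhere, with equality on the support of an optimal coupling of $\nu$ and $P$. At such a pair, $|\nabla\psi(\theta)|\le\operatorname{dist}(\theta,\theta')$ whenever $\psi$ is differentiable at $\theta$. With (21), this gives

$$
\mathsf T(P,\nu)\ge\frac12\int|\nabla\psi|^2\nu\,\mathrm dQ\ge c\lambda^q\int|\nabla\psi|^2\,\mathrm dQ.\tag{22}
$$

Furthermore, $\psi^{cc}\ge\psi$ and $\psi^{ccc}=\psi^c$. The optimality of $\psi$ forces $\psi=\psi^{cc}$ almost everywhere for $\nu$, and hence everywhere by (21) and continuity. Therefore $\psi-\frac12|\cdot|^2$ is concave. At each point of differentiability,

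$$
\psi\big(\theta-\nabla\psi(\theta)\big)\le\psi(\theta)-\tfrac12|\nabla\psi(\theta)|^2,
$$

so $|\nabla\psi|^2\le2\Omega$. Morrey's inequality on the torus now yields

$$
\Omega^{d+1}\le C\int|\nabla\psi|^{d+1}\,\mathrm dQ\le C\,\Omega^{(d-1)/2}\int|\nabla\psi|^2\,\mathrm dQ .
$$

Combining this with (22),

$$
\mathsf T(P,\nu)\ge c\lambda^q\,\Omega^{(d+3)/2}\ge c\lambda^{q+(d+1)/2}(\Omega-\lambda).
$$

The claim follows from (19). ∎

Lemmas 4 and 6 together show that the envelope contracts over one block.

**Lemma 7.** *For all initial positions,*

$$
\mathbb E\,\Phi_\lambda(P_J)\le(1-c\tau\lambda^s)\,\Phi_\lambda(P_0)+C\tau\lambda^{s+1}.
$$

*Proof:* Let $\nu$ be the density given by Lemma 6 for $P_0$, and write $T_0=\mathsf T(P_0,\nu)$. The minimality of $\nu$, the triangle inequality for $W_2$ and Lemma 1 give

$$
\begin{aligned}
\mathsf F(\nu)-\mathsf F(\sigma_k)&\le-2\Lambda T_0+2\Lambda\mathsf T(P_0,\sigma_k)\le-2\Lambda T_0+4\Lambda\mathsf T(P_0,P_k)+C\xi^2,\\
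\mathsf T(P_k,\nu)&\le\tfrac32T_0+3\mathsf T(P_0,P_k).
\end{aligned}
$$

For $k\le J$, the displacement of each particle is the sum of a drift of length at most $\Lambda\tau$ and a martingale. By (11), the mean square of the martingale, averaged over particles, is at most $2d\tau$. Hence $\mathbb E\,\mathsf T(P_0,P_k)\le C\xi$.

Substituting these bounds into Lemma 4, and using Lemma 3 with $r\le\xi^2\le\tau\xi$, gives

$$
\mathbb E\,\mathsf T(P_J,\nu)-T_0\le-\tfrac12\Lambda\tau T_0+C\tau\xi .
$$

The same $\nu$ is a candidate in the definition of $\Phi_\lambda(P_J)$. Therefore

$$
\mathbb E\,\Phi_\lambda(P_J)-\Phi_\lambda(P_0)\le2\Lambda\big(\mathbb E\,\mathsf T(P_J,\nu)-T_0\big)\le-\Lambda^2\tau T_0+C\tau\xi .
$$

Lemma 6 and $\xi=\lambda^{s+1}$ complete the proof. ∎

Because the initial positions are arbitrary, Lemma 7 applies conditionally to every block of $J$ consecutive iterations. Since $\Phi_\lambda\ge0$, its constant $c$ may be taken to be at most $\frac12$.

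*Proof of Theorem 1:* Write $k=k_0+jJ$ with $0\le k_0<J$. Starting from $\Phi_\lambda(P_{k_0})\le C$ and applying Lemma 7 to $j$ blocks gives

$$
\mathbb E\,\Phi_\lambda(P_k)\le C\exp(-c\lambda^sj\tau)+C\lambda .
$$

Since $j\tau\ge\eta k-2$, Lemma 5 yields (6). ∎

*Proof of Theorem 2:* Each round is one block, and its parameters satisfy (5). Let $U_j=\Phi_{\lambda_j}(P^{(j)})$. The envelope is nondecreasing in $\lambda$, so Lemma 7 gives fixed constants $c_1,C_1>0$ such that

$$
\mathbb E[U_{j+1}\mid\text{past}]\le\big(1-c_1\lambda_j^{2s+1}\big)U_j+C_1\lambda_j^{2s+2}.\tag{23}
$$

The exponent $\alpha=2/(4s+3)$ satisfies $\alpha(2s+1)<1<\alpha(2s+2)$. By the first of these inequalities, there is an index $j_0$ such that

$$
\frac{\lambda_{j+1}}{\lambda_j}\ge1-\frac\alpha j\ge1-\frac{c_1}2\lambda_j^{2s+1}\qquad\text{for all }j\ge j_0 .
$$

Choose $B\ge2C_1/c_1$ such that $U_j\le B\lambda_j$ for $j\le j_0$. Induction on (23) gives $\mathbb E\,U_j\le B\lambda_j$ for all $j$.

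By the second inequality, $\sum_j\lambda_j^{2s+2}<\infty$. Thus $U_j+C_1\sum_{l\ge j}\lambda_l^{2s+2}$ is a nonnegative supermartingale whose expectation tends to zero, and it converges to zero almost surely. Both claims now follow from Lemma 5. ∎

## VI. Conclusions

A finite swarm has been shown to approach the global minimum of any smooth convex risk functional on the torus, from any initial configuration, at a cost polynomial in the inverse accuracy for each fixed dimension. The only change to noisy stochastic gradient descent is that the noise variance is multiplied by a small negative power of a kernel density estimate. Two properties account for the result: (a) positive definiteness of the kernel gives the particle system an approximate evolution variational inequality; and (b) the minimizer defining the envelope has a density bounded below by a power of the regularization factor.

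The exponents have not been optimized, and the bounds do not compete with a search over a grid. Some growth with the dimension is unavoidable, since global minimization of smooth functions requires on the order of $\varepsilon^{-d/2}$ oracle calls in the worst case [26]. Whether the $\varepsilon^{-O(d^2)}$ particles of Corollary 1 can be reduced to $\varepsilon^{-O(d)}$ is not settled here. Curved model spaces and powers $m<d/(d+1)$ are also outside the present analysis.

## References

[1] S. Mei, A. Montanari, and P.-M. Nguyen, "A mean field view of the landscape of two-layer neural networks," *Proc. Natl. Acad. Sci.*, 2018.

[2] A. Nitanda, D. Wu, and T. Suzuki, "Convex analysis of the mean field Langevin dynamics," in *Proc. AISTATS*, 2022.

[3] L. Chizat, "Mean-field Langevin dynamics: Exponential convergence and annealing," *Trans. Mach. Learn. Res.*, 2022.

[4] F. Chen, Z. Ren, and S. Wang, "Uniform-in-time propagation of chaos for mean field Langevin dynamics," arXiv:2212.03050, 2022.

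[5] T. Suzuki, D. Wu, and A. Nitanda, "Convergence of mean-field Langevin dynamics: Time-space discretization, stochastic gradient, and variance reduction," in *Proc. NeurIPS*, 2023.

[6] A. Nitanda, "Improved particle approximation error for mean field neural networks," in *Proc. NeurIPS*, 2024.

[7] R. Holley, S. Kusuoka, and D. Stroock, "Asymptotics of the spectral gap with applications to the theory of simulated annealing," *J. Funct. Anal.*, 1989.

[8] J. Bolte, L. Miclo, and S. Villeneuve, "Swarm gradient dynamics for global optimization: The density case," arXiv:2204.01306, 2022.

[9] N.-T. Le and L. Miclo, "Swarm dynamics for global optimisation on finite sets," arXiv:2404.09572, 2024.

[10] L. Aubert, "Controlled swarm gradient dynamics," arXiv:2603.12039, 2026.

[11] B. Jourdain and S. Méléard, "Propagation of chaos and fluctuations for a moderate model with smooth initial data," *Ann. Inst. H. Poincaré Probab. Statist.*, 1998.

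[12] L. Chizat, "Sparse optimization on measures with over-parameterized gradient descent," *Math. Program.*, 2022.

[13] B. Engquist, K. Ren, and Y. Yang, "An algebraically converging stochastic gradient descent algorithm for global optimization," arXiv:2204.05923, 2022.

[14] R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.*, 1997.

[15] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[16] A. Durmus, S. Majewski, and B. Miasojedow, "Analysis of Langevin Monte Carlo via convex optimization," *J. Mach. Learn. Res.*, 2019.

[17] R. Jordan, D. Kinderlehrer, and F. Otto, "The variational formulation of the Fokker–Planck equation," *SIAM J. Math. Anal.*, 1998.

[18] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, 2019.

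[19] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford Univ. Press, 2000.

[20] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.

[21] D. Cordero-Erausquin, R. J. McCann, and M. Schmuckenschläger, "A Riemannian interpolation inequality à la Borell, Brascamp and Lieb," *Invent. Math.*, 2001.

[22] S. Willerton, "Spread: A measure of the size of metric spaces," *Int. J. Comput. Geom. Appl.*, 2015.

[23] D. Cordero-Erausquin, B. Nazaret, and C. Villani, "A mass-transportation approach to sharp Sobolev and Gagliardo–Nirenberg inequalities," *Adv. Math.*, 2004.

[24] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.

[25] F. Daunas, I. Esnaola, S. M. Perlaza, and H. V. Poor, "Equivalence of empirical risk minimization to regularization on the family of $f$-divergences," arXiv preprint, Feb. 2024.

[26] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
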